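# A Norm-Free Analysis of Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora et al. (2019) bound the downstream loss of a representation learned from similar pairs by the best contrastive loss in its function class. Their sample complexity grows as $R^4$, where $R$ bounds the norm of the representations. Learning the same downstream classifiers from labels requires only a finite VC dimension $V$. We determine how much of the dependence on $R$ is necessary. For learners that return a member of the class and classify by its inner products, the worst-case exponent of $R$ is exactly $2$, even when $V$ is constant and the class contains a perfect representation. For general learners no norm bound is needed: $\mathrm{poly}(V/\epsilon)$ pairs and one label per class suffice to come within $\epsilon$ of the same benchmark. The key step shows that every representation in $\mathbb R^d$ can be replaced by $\mathrm{poly}(d/\epsilon)$ halfspace bits and a similarity table with a short description. Some polynomial overhead over labels is unavoidable, since there are classes on which every learner needs $\Omega(V^2)$ pairs.

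## 1 Introduction

This paper studies when *similar pairs can replace labels*. Suppose that the linear classifiers built on a class $\mathcal F$ of representations can be learned from labeled data. Does it follow that a useful notion of similarity can be learned from unlabeled pairs, and at what cost?

Arora, Khandeparkar, Khodak, Plevrakis and Saunshi (2019) give an answer in their latent class framework. For a class of maps $f:\mathcal X\to\mathbb R^d$ with $\|f(x)\|\le R$, their Theorem 4.1 shows that the minimizer $\widehat f$ of the empirical contrastive loss satisfies
$$L^\mu_{sup}(\widehat f)\le\frac{L_{un}(f)-\tau+Gen_M}{1-\tau}\qquad\forall f\in\mathcal F .$$
Here $M$ is the number of pairs and $\tau$ is the probability of a class collision. A remark after the theorem bounds $Gen_M$ through the complexity of the linear classifiers on $\mathcal F$. If these have VC dimension $V$, the remark gives $Gen_M\le\epsilon$ once $M$ is of order $R^4d^2V/\epsilon^2$.

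By comparison, $O(V/\epsilon^2)$ labels always suffice. The factor $R^4$ can be large, because for normalized features $R^2$ is the inverse temperature. Our contributions are as follows.

1. We remove the norm bound entirely. A learner that hashes each point with linear classifiers on $\mathcal F$ competes with $\inf_{f}L_{un}(f)$ using $\mathrm{poly}(V/\epsilon)$ pairs.
2. We show that this is impossible for learners that return some $f\in\mathcal F$ and classify by its inner products. For every $\eta>0$ they can need $R^{2-\eta}$ pairs with $d$ and $V$ constant, while $\widetilde O(R^2)$ pairs suffice. Against a bounded version of the contrastive loss, an exponential separation holds even if they may train the best linear classifier afterwards.
3. We show that every learner can need $\Omega(dV)$ pairs.

Sections 2 and 3 describe the framework and the results. Section 4 proves the norm-free guarantee, and Sections 5 and 6 prove the lower bounds. Earlier work is discussed in Section 7.

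## 2 Framework for Norm-Free Contrastive Learning

Let $\mathcal F$ be a class of functions $f:\mathcal X\to\mathbb R^d$, not assumed bounded. We make the usual measurability assumptions. The notation $\widetilde O$ hides factors logarithmic in its argument.

### Latent Classes and Losses

We use the model of Arora et al. with one negative sample. Each latent class $c$ has a distribution $\mathcal D_c$ on $\mathcal X$, and classes are drawn from a distribution $\rho$. To generate a *triple*, draw $c^+,c^-\sim\rho$ independently, and then draw $x,x^+\sim\mathcal D_{c^+}$ and $x^-\sim\mathcal D_{c^-}$ independently. The learner sees $M$ independent triples $(x,x^+,x^-)$. We assume $\tau=\Pr[c^+=c^-]<1$.

Let $\ell$ be the hinge loss $(1-t)_+$ or the logistic loss $\log_2(1+e^{-t})$. Both are convex and satisfy $\ell(0)=1$ and $\ell(t)\ge(-t)_+$. The unsupervised loss is
$$L_{un}(f)=\mathbb E\,\ell\big(f(x)\cdot(f(x^+)-f(x^-))\big).$$

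A *task* is the balanced binary problem between $c^+$ and $c^-$, conditioned on $c^+\ne c^-$. We write $L_{sup}(f)$ for the $\ell$-loss of the best classifier $w\cdot f$, averaged over tasks. We write $L^\mu_{sup}(f)$ for the loss of the *mean classifier*, which uses $w=\mathbb E_{\mathcal D_{c^+}}f-\mathbb E_{\mathcal D_{c^-}}f$.

### Labeled Sample Complexity

The classifiers available for solving a task from scratch are
$$\mathcal H=\{x\mapsto\mathbf 1[w\cdot f(x)\ge t]\ :\ f\in\mathcal F,\ w\in\mathbb R^d,\ t\in\mathbb R\}.$$
Our only assumption on $\mathcal F$ is that $\mathcal H$ has VC dimension at most $V<\infty$. This is equivalent to distribution-free learnability of $\mathcal H$ from labels.

Points with linearly independent images under some $f$ are shattered. After composing each $f$ with an isometry of its span, we may therefore take $d\le V$.

The assumption restricts the order of points, and says little about inner products. For example, the maps that place the real line in cyclic order on an arbitrary circle form a class with $V=3$.

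### Evaluation with One Label per Class

A *score* is a function $s:\mathcal X^2\to[-\infty,\infty]$. A representation defines the score $s_f(x,x')=f(x)\cdot f(x')$. Define the bounded version of $\ell$ by
$$\varphi(t)=\ell(t)\ \ (t\ge0),\qquad\varphi(t)=2-\ell(-t)\ \ (t<0).$$
We set $\varphi(\infty)=0$ and $\varphi(-\infty)=2$, and treat the difference of two equal infinite scores as $0$. The function $\varphi$ is $1$-Lipschitz, takes values in $[0,2]$, and satisfies $\varphi(t)+\varphi(-t)=2$. Convexity of $\ell$ gives $\varphi\le\ell$.

**Definition 2.1 (Bounded loss and one-shot loss).**
$$\Phi(s)=\mathbb E\,\varphi\big(s(x,x^+)-s(x,x^-)\big),\qquad L_{one}(s)=\mathbb E\big[\varphi\big(s(x,x^+)-s(x,x^-)\big)\,\big|\,c^+\ne c^-\big].$$

Given one labeled example from each class of a task, $x_c$ and $x_{c'}$, predict $c'$ with probability $\frac12\varphi(s(x,x_c)-s(x,x_{c'}))$. This rule has average error $L_{one}(s)/2$, so $L_{one}=1$ is chance.

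When $c^+=c^-$, the points $x^+$ and $x^-$ are exchangeable given $x$. Hence
$$\Phi(s)=\tau+(1-\tau)L_{one}(s).\tag{1}$$
Also $\Phi(s_f)\le L_{un}(f)$.

### Learning Algorithm

A learner is *proper* if it returns a member of $\mathcal F$. Ours is not.

A *table* is a function $\Psi:\{0,1\}^N\times\{0,1\}^N\to[-\infty,\infty]$. A finite family $\mathcal P$ of tables has *size* $\max(N,\log|\mathcal P|)$. Its *hash scores* are
$$s(x,x')=\Psi\big(h(x),h(x')\big),\qquad h\in\mathcal H^N,\ \Psi\in\mathcal P.$$
The algorithm returns a hash score $\widehat s$ that minimizes the empirical version $\widehat\Phi$ of $\Phi$. In Theorem 4.1 the family $\mathcal P$ depends only on $d$ and $\epsilon$.

## 3 Overview of Analysis and Results

How many pairs are needed to guarantee
$$L_{one}(\widehat s)\le\frac{L_{un}(f)-\tau+\epsilon}{1-\tau}\qquad\forall f\in\mathcal F\ ?\tag{2}$$

**Theorem 4.1 (Informal).** *For every $\mathcal F$, bounded or not, $\mathrm{poly}(V/\epsilon)$ pairs suffice.*

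One might hope to prove this by a better uniform convergence bound over $\mathcal F$. The next result rules that out.

**Theorem 5.1 and Proposition 5.2 (Informal).** *For constant $d$, $V$ and $\epsilon$, a proper learner achieves (2) with $\widetilde O(R^2)$ pairs, and the exponent cannot be lowered. With too few pairs, its mean classifier is also close to chance.*

The obstacle is that a tiny displacement of a point can reverse many comparisons of inner products while being almost invisible to halfspaces. The proof of Theorem 4.1 handles this in two steps.

First, for vectors of norm at most $B$, we find $\mathrm{poly}(d)\log B$ halfspaces whose answers *certify* the inner product of most independent pairs up to a small relative error. Similar pairs are not independent and may lie exactly where certification fails. Such a failure is then evidence of similarity, so we give the pair the score $+\infty$.

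Second, a convex contrastive loss of at most $1$ forces the data to split into pieces on which $B$ is effectively $\exp(\widetilde O(d))$. Only $\log B$ enters the first step, so the total is polynomial.

## 4 Guaranteed Classification without a Norm Bound

### 4.1 Upper Bound using Unsupervised Loss

**Theorem 4.1.** *For every $d$ and $\epsilon\in(0,1/2)$ there is a family $\mathcal P$ with the following property. For every $\mathcal F$ and every latent class model, given*
$$M=\widetilde O\!\left(\frac{V d^{9/2}}{\epsilon^{10}}\right)+O\!\left(\frac{\log(1/\delta)}{\epsilon^2}\right)$$
*triples, the algorithm's output satisfies (2) with probability at least $1-\delta$.*

**Remark.** The output also gives a representation in the original sense. Let $\widehat f(x)\in\mathbb R^{2^N}$ be the indicator vector of the learned hash $h(x)$. The one-shot classifier $1-\varphi(\widehat s(x,x_c)-\widehat s(x,x_{c'}))$ is linear in $\widehat f(x)$, and its average hinge loss is $L_{one}(\widehat s)$. So $L_{sup}(\widehat f)\le L_{one}(\widehat s)$ for the hinge loss. The mean classifier of $\widehat f$ picks the class under which $h(x)$ is more likely. This is the optimal rule given $h(x)$, so for either loss its error is at most $L_{one}(\widehat s)/2$.

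The proof uses two lemmas. Call random vectors $(u,u^+,u^-)$ a *contrastive triple* if $(u,u^+)$ is exchangeable, and $u^-$ is independent of $(u,u^+)$ with the same law as $u$.

**Lemma 4.2.** *If $\mathcal P$ has size at most $N$, then with probability at least $1-\delta$ every hash score satisfies*
$$|\widehat\Phi(s)-\Phi(s)|=O\!\left(\sqrt{\frac{NV\log(3M+1)+\log(1/\delta)}{M}}\right).$$

*Proof.* By Sauer's lemma, the hash scores produce at most $|\mathcal P|(3M+1)^{VN}$ loss vectors on $M$ triples. The losses lie in $[0,2]$. Apply Massart's lemma and the Rademacher generalization bound (Mohri et al., 2018, Chapter 3). ∎

**Lemma 4.3 (Hashing).** *For every $d$ and $\epsilon\le1/8$ there is a family $\mathcal P$ of size $O(d^{9/2}\epsilon^{-8}\log\frac1\epsilon)$ with the following property. For every contrastive triple in $\mathbb R^d$ there are a list $q$ of affine halfspace indicators and a table $\Psi\in\mathcal P$ such that $\sigma(a,b)=\Psi(q(a),q(b))$ satisfies*
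$$\mathbb E\,\varphi\big(\sigma(u,u^+)-\sigma(u,u^-)\big)\le\mathbb E\,\ell\big(u\cdot(u^+-u^-)\big)+420\epsilon .$$

*Proof of Theorem 4.1.* For each $f\in\mathcal F$, the vectors $(f(x),f(x^+),f(x^-))$ form a contrastive triple. A halfspace composed with $f$ belongs to $\mathcal H$. Lemma 4.3 with parameter $\epsilon/840$ therefore gives a hash score with $\Phi(s)\le L_{un}(f)+\epsilon/2$. For the stated $M$, Lemma 4.2 bounds all deviations by $\epsilon/4$. Thus $\Phi(\widehat s)\le L_{un}(f)+\epsilon$, and (1) gives (2). ∎

The rest of this section proves Lemma 4.3.

### 4.2 Bounded Vectors: Certified Inner Products

We use three elementary facts, proved in Appendix A.1.

- **(F1)** If $P_0,\dots,P_m$ are i.i.d. positive semidefinite $D\times D$ matrices, then $P_0\preceq P_1+\dots+P_m$ with probability at least $1-2D/(m+1)$.
- **(F2)** Let $a$ be fixed and let $b_0,\dots,b_r$ be i.i.d. reals. With probability at least $1-2/(r+1)$, some $b_k$ with $k\ge1$ lies in the closed interval between $a$ and $b_0$.
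- **(F3)** If $\eta\le1/4$ and $|t'-t|\le\eta(2+|t|)$, then $|\varphi(t')-\varphi(t)|\le6\eta$.

A *sketch* is a list of affine halfspace indicators on $\mathbb R^D$. The size of a family of sketches is the larger of their length and the logarithm of their number.

For points in the ball of radius $B$, write $u'\equiv u$ if the sketch gives them the same answers. A pair $(u,v)$ is *$\eta$-certified* if
$$|u''\cdot v''-u'\cdot v'|\le\eta\,(1+|u'\cdot v'|)\qquad\text{whenever }u',u''\equiv u\text{ and }v',v''\equiv v.$$
This property depends only on the sketch and its answers on $u$ and $v$.

**Lemma 4.4 (Certification).** *For $B\ge2$ and $\eta\le1/4$ there is a family of sketches of size $O(D^{7/2}\eta^{-3}\log B)$ with the following property. For any distributions $\mu,\nu$ on the ball of radius $B$ in $\mathbb R^D$, some member $\eta$-certifies $(u,v)\sim\mu\times\nu$ with probability at least $1-\eta$.*

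*Proof.* Put $m=\lceil4D/\eta\rceil$ and $\gamma=\eta/(84m\sqrt D)$. Note that $m\ge16D$. Fix a $(\gamma/B)$-net of the ball with at most $(3B^2/\gamma)^D$ points.

*The family.* To *probe* a vector $w$ of norm at most $B$, round it to a net point $\widetilde w$. Then compare $\widetilde w\cdot u$ with the thresholds $\pm((1+\gamma)^j-1)$ for $0\le j\le J$, where $J=O(\gamma^{-1}\log B)$ is chosen so that the largest threshold exceeds $B^2$.

If $u'\equiv u$, then $|\widetilde w\cdot(u'-u)|\le\gamma(1+|\widetilde w\cdot u|)$. Rounding changes each inner product by at most $\gamma$, so
$$|w\cdot(u'-u)|\le4\gamma(1+|w\cdot u|).\tag{3}$$
The family consists of all sketches made of $D+m+mD$ probes. Each has $O(mDJ)=O(D^{7/2}\eta^{-3}\log B)$ halfspaces. The logarithm of their number is $O(mD^2\log(B/\gamma))$, which is within the same bound.

*Choosing a member.* Draw $z_1,\dots,z_m\sim\nu$ and $y_1,\dots,y_m\sim\mu$, independently of each other and of $(u,v)$. For $y$ in the ball define
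$$A_y=B^{-2}I+\sum_{a=1}^m\frac{z_az_a^\top}{(1+|y\cdot z_a|)^2},\qquad\|v\|_y=\|A_y^{-1/2}v\| .$$
Probe the scaled basis vectors $e_i/B$, the vectors $z_a$, and the rows of each $A_{y_b}^{-1/2}$. All of these have norm at most $B$.

Apply (F1) twice: first given $u$, and then given $v$ and the $z_a$. With probability at least $1-\eta$, both of the following hold:
$$\frac{vv^\top}{(1+|u\cdot v|)^2}\preceq A_u,\qquad\frac{A_u^{-1}}{(1+\|v\|_u)^2}\preceq\sum_{b=1}^m\frac{A_{y_b}^{-1}}{(1+\|v\|_{y_b})^2}.\tag{4}$$
Fix the $z_a$ and $y_b$ so that (4) has probability at least $1-\eta$ over $(u,v)$.

*Condition (4) implies certification.* The first inequality in (4) says that $\|v\|_u\le1+|u\cdot v|$. Let $u'\equiv u$ and $v'\equiv v$. Applying (3) to the probes $e_i/B$ and $z_a$ gives
$$\|A_u^{1/2}(u'-u)\|^2\le64\gamma^2D+16\gamma^2m\le25\gamma^2m .$$
Since $u^\top A_uu\le1+m$, we also get $\|A_u^{1/2}u'\|\le2\sqrt m$.

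Applying (3) to the remaining probes gives $\|v'-v\|_{y_b}\le4\gamma\sqrt D\,(1+\|v\|_{y_b})$ for each $b$. By the second inequality in (4),
$$\|v'-v\|_u\le4\gamma\sqrt{Dm}\,(1+\|v\|_u)\le8\gamma\sqrt{Dm}\,(1+|u\cdot v|).$$
Cauchy–Schwarz now yields
$$|u'\cdot v'-u\cdot v|\le|(u'-u)\cdot v|+|u'\cdot(v'-v)|\le21\gamma m\sqrt D\,(1+|u\cdot v|)=\tfrac\eta4(1+|u\cdot v|).$$
In particular $1+|u\cdot v|\le2(1+|u'\cdot v'|)$. Using the last display for both $(u',v')$ and $(u'',v'')$ proves certification. ∎

The next lemma allows arbitrary dependence within the similar pair.

**Lemma 4.5.** *For $B\ge2$ and $\epsilon\le1/8$ there is a family of sketches of size $O(D^{7/2}\epsilon^{-7}\log B)$, each equipped with a table, with the following property. Let $u,v^+,v^-$ be random vectors in $\mathbb R^D$ of norm at most $B$, with $v^-$ independent of $(u,v^+)$. Then some member defines a score $\sigma$, never equal to $-\infty$, such that*
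$$\mathbb E\,\varphi\big(\sigma(u,v^+)-\sigma(u,v^-)\big)\le\mathbb E\,\varphi\big(u\cdot(v^+-v^-)\big)+18\epsilon .$$

*Proof.* Let $r=\lceil1/\epsilon\rceil$ and $\eta=\epsilon/r$. Apply (F2), given $(u,v^+)$, to $r$ independent copies of $v^-$. This shows that there are fixed points $z_1,\dots,z_r$ such that, with probability at least $1-2\epsilon$, some $u\cdot z_k$ lies between $u\cdot v^+$ and $u\cdot v^-$. Round each $z_k$ to a point $\widetilde z_k$ of a fixed $(1/B)$-net of the ball.

For each $k$, apply Lemma 4.4 with radius $2B$ to the laws of $u$ and $v^--\widetilde z_k$. Encode a point $w$ by the answers of the $k$-th sketch on both $w$ and $w-\widetilde z_k$, for all $k$. Let $\bar w$ be a fixed point of norm at most $B$ with the same code as $w$, depending only on that code. Define
$$\sigma(u,v)=\begin{cases}\bar u\cdot\bar v&\text{if, for every }k,\text{ the }k\text{-th sketch }\eta\text{-certifies }(u,v-\widetilde z_k),\\+\infty&\text{otherwise.}\end{cases}$$
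This is a function of the two codes. The encoding and the table are determined by $r$ net points and $r$ members of the family in Lemma 4.4, which gives the stated size.

With probability at least $1-3\epsilon$, the score $\sigma(u,v^-)$ is finite and some $u\cdot z_k$ lies between $u\cdot v^+$ and $u\cdot v^-$. Suppose this happens. If $\sigma(u,v^+)=\infty$, the loss is $0$. Otherwise, let $t=u\cdot(v^+-v^-)$ and $\bar t=\bar u\cdot(\bar v^+-\bar v^-)$. Certification for this $k$ gives
$$|\bar t-t|\le\eta\big(2+|u\cdot(v^+-\widetilde z_k)|+|u\cdot(v^--\widetilde z_k)|\big)\le\eta(4+|t|)\le2\epsilon(2+|t|).$$
By (F3), $\varphi(\bar t)\le\varphi(t)+12\epsilon$. The exceptional event adds at most $6\epsilon$. ∎

Combining Lemmas 4.2 and 4.5 gives a guarantee against the stronger benchmark $\Phi(s_f)$.

**Corollary 4.6.** *Suppose that all $f\in\mathcal F$ have norm at most $R$, where $R\ge2$. Then $\widetilde O(Vd^{7/2}\epsilon^{-9}\log R)+O(\epsilon^{-2}\log\frac1\delta)$ triples suffice to obtain $\Phi(\widehat s)\le\inf_f\Phi(s_f)+\epsilon$ with probability at least $1-\delta$.*

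### 4.3 Removing the Norm

For $p\in\mathbb R^d$ define affine maps into $\mathbb R^{d+1}$ by
$$\alpha_p(w)=(w-p,\ 1),\qquad\beta_p(w)=\big(w-p,\ p\cdot(w-p)\big).$$
Since $\alpha_p(a)\cdot\beta_p(b)=a\cdot(b-p)$, these maps preserve margins:
$$\alpha_p(u)\cdot\big(\beta_p(u^+)-\beta_p(u^-)\big)=u\cdot(u^+-u^-).\tag{5}$$

**Lemma 4.7 (Localization).** *For every $d$ and $\epsilon\le1/8$ there is $B_0\ge2$, with $\log B_0=O(d\log\frac1\epsilon)$, such that the following holds. Let $(u,u^+,u^-)$ be a contrastive triple with $\mathbb E\,(u\cdot(u^--u^+))_+\le1$. Then there are $2\lceil1/\epsilon\rceil$ parallel hyperplanes, cutting $\mathbb R^d$ into slabs $C$, and centers $p_C$, such that with probability at least $1-201\epsilon$:*

1. *$u$ and $u^+$ lie in the same slab $C$;*
2. *if $u^-$ also lies in $C$, then all three lie in $\mathrm{Box}_C=\{w\in C:\|\beta_{p_C}(w)\|_\infty\le B_0\}$.*

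The proof is in Appendix A.2.

*Proof of Lemma 4.3.* Include the constant table in $\mathcal P$. Its loss is $1$, so we may assume $\mathbb E\,\ell(u\cdot(u^+-u^-))\le1$. Since $\ell(t)\ge(-t)_+$, Lemma 4.7 applies.

For each slab $C$, condition on all three points lying in $\mathrm{Box}_C$. Under this conditioning, $u^-$ remains independent of $(u,u^+)$. Apply Lemma 4.5 to $(\alpha_{p_C}(u),\beta_{p_C}(u^+),\beta_{p_C}(u^-))$ with $D=d+1$ and $B=\sqrt{d+1}\,B_0$, and call the resulting score $\sigma_C$. If the conditioning event has probability zero, use any member of the family. Define
$$\sigma(a,b)=\begin{cases}-\infty&\text{if }a,b\text{ lie in different slabs},\\\sigma_C\big(\alpha_{p_C}(a),\beta_{p_C}(b)\big)&\text{if }a,b\in\mathrm{Box}_C,\\0&\text{otherwise.}\end{cases}$$
On the good event of Lemma 4.7, either $u^-$ lies in another slab and the loss is $0$, or all three points lie in one box. By (5) and $\varphi\le\ell$, the total loss is at most $\mathbb E\,\ell(u\cdot(u^+-u^-))+18\epsilon+402\epsilon$.

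It remains to count. The list $q$ contains the parallel cuts in increasing order. For each slab it also contains the $2(d+1)$ box constraints, and the sketch of $\sigma_C$ composed with each of $\alpha_{p_C}$ and $\beta_{p_C}$. All of these are affine halfspaces in $\mathbb R^d$.

The positions of the cuts and centers enter only through $q$. The table is determined by one member of the family in Lemma 4.5 per slab. The size of $\mathcal P$ is therefore $O(\epsilon^{-1}\cdot d^{7/2}\epsilon^{-7}\log B)=O(d^{9/2}\epsilon^{-8}\log\frac1\epsilon)$. ∎

## 5 Limitations of Proper Learning

In the lower bounds of this section and the next, $\ell$ is the hinge loss and learners may be randomized.

Both examples in this section hide a set of classes. There are $T$ groups, each with $n=TK$ candidate classes, and the candidates have fixed disjoint supports. A set $A$ of classes is *admissible* if it contains $K$ from each group. The distribution $\rho$ is uniform on an unknown admissible set, and $\mathcal F=\{f_A:A\text{ admissible}\}$.

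**Claim.** *Suppose that a proper learner uses $M\le K$ triples and returns $f_{\widehat A}$. For some $A$, with probability at least $1-7/T$ over the learner's output and a random task, the two classes of the task lie in different groups and outside $\widehat A$.*

*Proof.* Draw $A$ uniformly. The data reveal at most $2M$ classes, and given the data $A$ is uniform among the admissible sets containing them. Every other class thus belongs to $A$ with probability at most $1/T$. Hence $\mathbb E|A\cap\widehat A|\le2M+K\le3|A|/T$. Each class of the task lies in $\widehat A$ with probability at most $3/T$, and the two share a group with probability at most $1/T$. ∎

### 5.1 The Price of Inner Products

**Theorem 5.1.** *For every integer $T\ge8$ there is $c_T>0$ such that, for all sufficiently large $R$, some class $\mathcal F$ with norms at most $R$, $d=4T$ and $V=O(T^2\log T)$ has the following property. For every proper learner using $M\le c_TR^{2-1/T}$ triples, there is a latent class model in which:*

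- *some $f\in\mathcal F$ has $L_{un}(f)=\tau$ and is constant on each class;*
- *the output $\widehat f$ has $\mathbb E\,L_{one}(s_{\widehat f})\ge1-7/T$, and its mean classifier has expected error at least $\frac12(1-7/T)$.*

*Proof.* Put $\lambda=R/\sqrt T$, $\kappa=4/\lambda^2$ and $k=8T$. Appendix A.3 gives a set $Y$ of $\Omega(\kappa^{4/k-1})$ unit vectors in $\mathbb R^3$ with two properties:

- distinct points satisfy $\|y-y'\|^2\ge2\kappa$;
- every slab $\{y:|a\cdot y-t|\le\kappa\}$ with $\|a\|=1$ contains fewer than $k$ of them.

Discard fewer than $T$ points so that $|Y|=TK$. Then $K\ge c_TR^{2-1/T}$. The candidate classes are the single points $(i,y)\in[T]\times Y$, where $i$ is the group.

*The representations.* Write $\mathbb R^{4T}=\mathbb R^T\oplus(\mathbb R^3)^T$ and set
$$f_A(i,y)=\lambda\Big(e_1+\dots+e_{i-1}+\tfrac12e_i\Big)\ \oplus\ \frac{\lambda r}2\,y ,$$
with the second term in the $i$-th copy of $\mathbb R^3$. Here $r=\sqrt{1+\kappa}$ if $(i,y)\in A$, and $r=\sqrt{1-\kappa}$ otherwise. Then
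$$\|f_A(i,y)\|^2=\lambda^2\big(i-\tfrac12\big)\pm1,\qquad f_A(i,y)\cdot f_A(j,y')=\lambda^2\big(\min(i,j)-\tfrac12\big)\quad(i\ne j),$$
with the plus sign exactly for members of $A$. All norms are at most $R$.

*The true set is perfect.* If $x,x'\in A$ lie in different groups, the display gives $f_A(x)\cdot(f_A(x)-f_A(x'))\ge1$. If they are distinct members of one group, this margin is $\lambda^2r^2\|y-y'\|^2/8\ge1$. Thus $L_{un}(f_A)=\tau$.

*Other sets fail.* Consider a task as in the Claim, and let $x$ be the class in the lower group. Then $f_{\widehat A}(x)\cdot(f_{\widehat A}(x)-f_{\widehat A}(x'))=-1$. So the mean classifier misclassifies $x$, and the one-shot loss at $x$ is $\varphi(-1)=2$. On this task the error is at least $1/2$ and the one-shot loss is at least $1$.

*VC dimension.* On one group, a member of $\mathcal H$ is either constant or of the form $\mathbf 1[r\,a\cdot y\ge t]$ with $\|a\|=1$. Since $|r-1|\le\kappa$, it differs from $\mathbf 1[a\cdot y\ge t]$ on fewer than $k$ points. Hence $m$ points of one group admit at most $(m+1)^{4+k}$ labelings. A shattered set therefore has $O(k\log k)$ points in each group. ∎

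The exponent $2$ is attained.

**Proposition 5.2.** *Suppose that all $f\in\mathcal F$ have norm at most $R$, where $R\ge1$. For either loss, a proper learner achieves (2) with $\widehat s=s_{\widehat f}$, with probability at least $1-\delta$, from $\widetilde O(R^2d^{3/2}V/\epsilon^3)+O(\epsilon^{-2}\log\frac1\delta)$ triples.*

*Proof.* Round each coordinate of $f$ down to a multiple of $\epsilon/(R\sqrt d)$. This changes every inner product by at most $3\epsilon$. The rounded score is a hash score with a single fixed table and $N=O(R^2d^{3/2}/\epsilon)$. By Lemma 4.2 and the Lipschitz property of $\varphi$, we get $|\widehat\Phi(s_f)-\Phi(s_f)|=O(\epsilon)$ for all $f\in\mathcal F$. Minimize $\widehat\Phi(s_f)$ to within $\epsilon$, use $\Phi(s_f)\le L_{un}(f)$ and (1), and rescale $\epsilon$. ∎

### 5.2 Trained Linear Classifiers

Theorem 5.1 concerns the mean classifier, which is the object of the guarantee of Arora et al. If the benchmark is the bounded loss, then training the best linear classifier does not help either.

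**Theorem 5.3.** *For integers $T\ge8$ and $K\ge1$, put $R=T^{3/2}K$. Some class $\mathcal F$ with norms at most $R$, $d=T(T+2)$ and $V=6T^2$ has the following property. For every proper learner using $M\le R/T^{3/2}$ triples, there is a latent class model in which:*

- *some $f\in\mathcal F$ has $\Phi(s_f)\le4/T$;*
- *the output $\widehat f$ has $\mathbb E\,L_{sup}(\widehat f)\ge1-7/T$, and even the best classifier with a bias term has expected error at least $\frac14(1-7/T)$.*

By Corollary 4.6, for constant $T$ the hashing learner reaches $\Phi(\widehat s)\le5/T$ on these instances with $\widetilde O(\log R)$ triples.

*Proof.* The candidate class $(b,l)\in[T]\times[n]$ belongs to group $b$ and is uniform on the $2T$ points $(b,l,i,\zeta)$, where $i\in[T]$ and $\zeta=\pm1$. Let $a_i=\sqrt T e_i-T^{-1/2}\mathbf 1\in\mathbb R^T$. Then $\|a_i\|^2=T-1$, and $a_i\cdot a_j=-1$ for $i\ne j$. With $\psi=\pi/(2n)$, set
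$$f_A(b,l,i,\zeta)=\zeta\cot\psi\,\Big(a_i,\ \frac{\cos\omega}{\cos\psi},\ \frac{\sin\omega}{\cos\psi}\Big),\qquad\omega=\frac{2\pi l}n+\zeta\psi\,\mathbf 1[(b,l)\in A],$$
placed in the $b$-th copy of $\mathbb R^{T+2}$. The squared norm is at most $(2n/\pi)^2(T+1)\le R^2$.

For fixed $(b,i,\zeta)$, the $n$ points lie on a circle, in a cyclic order that does not depend on $A$. Halfspaces cut out arcs, and arcs have VC dimension $3$. So $\mathcal H$ has VC dimension at most $6T^2$.

Take two points of a class in $A$ with different indices $i$. Their inner product is $\cot^2\psi\,(\sec^2\psi-1)=1$ if their signs agree. It is $\cot^2\psi\,(1-\sec^2\psi\cos2\psi)=1$ if their signs differ. Points in different groups are orthogonal. The margin is therefore $1$ with probability at least $1-2/T$, which gives $\Phi(s_{f_A})\le4/T$.

Under $f_{\widehat A}$, every class outside $\widehat A$ is symmetric about the origin. On a task with two such classes, $\ell(t)+\ell(-t)\ge2$ shows that every $w$ has loss at least $1$. Every affine halfspace contains at most half of each class or at least half of each class, so its error is at least $1/4$. The Claim finishes the proof. ∎

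## 6 The Price of Pairs

The cost of labels is linear in $V$, while Theorem 4.1 pays a further polynomial in $d$. Some such factor is needed by every learner.

**Proposition 6.1.** *Let $d$ be a positive multiple of $40$, let $V\ge2d$, and let $\mathcal F$ consist of all maps from a set of $V$ points to $\mathbb R^d$. For every learner that returns an arbitrary score from $M\le dV/3200$ triples, some latent class model has $\mathbb E\,\Phi(\widehat s)\ge\inf_fL_{un}(f)+1/25$.*

*Proof.* Put $q=d/40$ and $n=V-d$. The points are $n$ *leaves* $v$ and $d$ *hubs* $(g,j)\in[q]\times[40]$. Draw independent uniform values $j(v,g)\in[40]$. The classes are the $nq$ pairs $(v,g)$, with $\rho$ uniform. The class $(v,g)$ is uniform on the leaf $v$ and the hub $(g,j(v,g))$.

Set $f(g,j)=\sqrt q\,e_{g,j}$ and $f(v)=q^{-1/2}\sum_ge_{g,j(v,g)}$. All inner products are nonnegative, and those within a class are at least $1$. Therefore
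$$L_{un}(f)\le\mathbb E[f(x)\cdot f(x^-)]=\frac1q\sum_{g,j}p_{g,j}^2,$$
where $p_{g,j}$ is the fraction of leaves with $j(v,g)=j$. The right side has expectation at most $1/40+1/n\le1/20$.

Condition on the at most $2M$ classes in the training set and on their hubs. With probability $1/8$, a fresh triple consists of a leaf $x$ and two hubs $x^+,x^-$. Its two classes are distinct and unseen except with probability at most $(4M+1)/(nq)\le1/8$.

In the exceptional case, resample the second coordinates of both hubs. The resulting hubs are uniform and independent of each other, of $x$ and of $\widehat s$, so their expected loss is exactly $1$. Resampling changes the expected loss by at most $2/8$. Hence $\mathbb E\,\Phi(\widehat s)\ge\frac18\cdot\frac34>\frac1{20}+\frac1{25}$, and some choice of the values $j(v,g)$ has the claimed gap. ∎

Taking $d=V/2$ gives a class that is learnable from $O(V)$ labels but needs $\Omega(V^2)$ pairs.

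## 7 Related Work

The framework and the comparison with labeled sample complexity are due to Arora et al. (2019). HaoChen et al. (2021) bound the generalization error of a spectral contrastive loss through the Rademacher complexities of the coordinates. Lei et al. (2023) reduce the dependence on the number of negative samples to a logarithm and obtain fast rates. Both works assume bounded representations and pay polynomially for the bound.

Alon et al. (2024) give the norm-free bound $\Theta(\min(nd,n^2))$ for learning Euclidean embeddings of $n$ points from labeled triplets. Arvanitakis et al. (2026) determine the corresponding VC dimension with a margin. These results treat the class of all embeddings of a finite set, under arbitrary triplet distributions. Proposition 6.1 is an analogue of the first lower bound inside the latent class model.

For parametric classes, counting sign patterns as in Alon et al. (2024) gives better bounds than ours. If the functions $w\cdot f$ have finite pseudo-dimension, covering numbers already give a logarithmic dependence on $R$ for the bounded loss. Finite VC dimension of the thresholded functions is a strictly weaker assumption (see Alon et al., 1997). To our knowledge, no norm-free guarantee was known under it, and no separation between proper and improper contrastive learners.

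Such separations are known for multiclass learning (Daniely and Shalev-Shwartz, 2014) and adversarially robust learning (Montasser et al., 2019). The device of hiding a set of fixed size, used in our Claim, comes from that literature. The geometric constructions that keep $V$ constant are specific to the present problem.

Fact (F1) is the leverage score argument for uniform sampling of Cohen et al. (2015). The use of exchangeability to show that a few answers determine most others follows Kane et al. (2017). Their queries are adaptive and only one side of the inner product is unknown. In Lemma 4.4 the queries are fixed in advance and both sides are unknown. Scoring uncertain pairs optimistically is related to the halfspace containers of Braverman et al. (2021), whose families have size exponential in $d$. The random projection with a random offset in Appendix A.2 follows Datar et al. (2004).

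## 8 Conclusion

Whenever the linear classifiers on a representation class are learnable from labels, polynomially many similar pairs and one label per class suffice to compete with its best contrastive loss. A norm bound is needed if the learner must keep the inner products of a member of the class, and the worst-case cost is then essentially $R^2$.

Our results concern sample complexity with one negative sample, and we do not claim that the hashing learner is computationally efficient. The dependence on dimension lies between $dV$ and $\widetilde O(d^{9/2}V)$, and the exponent of $\epsilon$ is unlikely to be optimal. We also leave open whether a proper learner, followed by a trained linear classifier, can achieve classification error competitive with the *convex* contrastive loss without a norm bound.

## A Deferred Proofs

### A.1 Elementary Facts

**(F1).** Let $S=\sum_{i=0}^mP_i$, with pseudoinverse $S^\dagger$. Then $\sum_i\operatorname{tr}(S^\dagger P_i)\le D$. By symmetry and Markov's inequality, $\operatorname{tr}(S^\dagger P_0)\le1/2$ except with probability at most $2D/(m+1)$. The range of $P_0$ lies in that of $S$, so in this case $P_0\preceq S/2$. Equivalently, $P_0\preceq S-P_0$.

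**(F2).** If the event fails, then $b_0$ is the unique smallest of the $b_i$ that are at least $a$, or the unique largest of those that are at most $a$. By symmetry, each has probability at most $1/(r+1)$.

**(F3).** For both losses, $|\varphi'(\xi)|\le2/(1+|\xi|)$ almost everywhere. Any $\xi$ between $t$ and $t'$ has $|\xi|\ge\frac34|t|-\frac12$, and so $2+|t|\le3(1+|\xi|)$. Thus $|\varphi'(\xi)|\le6/(2+|t|)$ on this interval. Integrating gives the claim. ∎

### A.2 Proof of Lemma 4.7

Let $\mu$ be the law of $u$. We first show that a similar pair is usually either at a bounded distance or much closer than a negative sample.

**Lemma A.1.** *For $\kappa\le1/2$ there is $\Lambda\ge2$, depending only on $d$ and $\kappa$ and with $\log\Lambda=O(d\log\frac1\kappa)$, such that under the hypothesis of Lemma 4.7,*
$$\Pr\big[\|u-u^+\|\ge\max(\Lambda,\ \kappa\|u-u^-\|)\big]\le\kappa .$$

*Proof.* For an integer $j\ge1$ let
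$$U_j(w)=\{w':\|w'-w\|\le2^{j-1},\ \|w'\|\ge\|w\|\},$$
and call $w$ *$j$-isolated* if $\mu(U_j(w))<2^{-j}$.

In a set $S$ of diameter at most $2^{j-1}$, the $j$-isolated points have mass at most $2^{-j}$. Indeed, each such point $w$ belongs to $\{w'\in S:\|w'\|\ge\|w\|\}$. These sets are nested, and each has mass below $2^{-j}$.

Let $E_j$ be the event $2^j\le\|u-u^+\|<2^{j+1}$. We split it into two cases.

*One of $u,u^+$ is $j$-isolated.* If $E_j$ holds and $\kappa\|u-u^-\|\le\|u-u^+\|$, then both $u$ and $u^+$ lie within $2^{j+2}/\kappa$ of $u^-$. This ball is covered by at most $Q=(33/\kappa)^d$ sets of diameter $2^{j-1}$. Conditioning on $u^-$ shows that this case has probability at most $2Q2^{-j}$.

*Neither is $j$-isolated.* On $E_j$,
$$u\cdot(u-u^+)+u^+\cdot(u^+-u)=\|u-u^+\|^2\ge4^j.$$
Let $F_j$ be the event that $u$ is not $j$-isolated and $u\cdot(u-u^+)\ge4^j/2$. By exchangeability, this case has probability at most $2\Pr[F_j]$.

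Given any $(u,u^+)$ in $F_j$, we have $u^-\in U_j(u)$ with probability at least $2^{-j}$. When this happens,
$$u\cdot(u^--u)=\tfrac12\big(\|u^-\|^2-\|u\|^2-\|u^--u\|^2\big)\ge-4^j/8,$$
and so $u\cdot(u^--u^+)\ge\frac38\,4^j$. The hypothesis now gives $\Pr[F_j]\le3\cdot2^{-j}$.

Let $\Lambda$ be the least power of two that is at least $16Q/\kappa$. Summing $(2Q+6)2^{-j}$ over all $j$ with $2^j\ge\Lambda$ gives at most $16Q/\Lambda\le\kappa$. ∎

*Proof of Lemma 4.7.* Apply Lemma A.1 with $\kappa=\epsilon^4$. Put $r=\lceil1/\epsilon\rceil$, $\Lambda_1=2\Lambda/(\kappa\epsilon)$ and $B_0=4\Lambda_1^2$.

Independently draw $g\sim\mathcal N(0,I)$, points $z_1,\dots,z_r\sim\mu$, and $\xi$ uniform on $[0,\Lambda/\kappa]$. Cut $\mathbb R^d$ along the $2r$ hyperplanes $\{w:g\cdot w=g\cdot z_k\pm\xi\}$.

**Step 1 (similar pairs stay together).** Fix one cut, belonging to $z=z_k$. By Lemma A.1, with $z$ in the role of $u^-$, one of the following holds except with probability at most $\kappa$.

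- *$\|u-u^+\|<\Lambda$.* Over $\xi$ and $g$, the cut separates $u$ from $u^+$ with probability at most $(\kappa/\Lambda)\,\mathbb E|g\cdot(u-u^+)|\le\kappa$.
- *$\|u-u^+\|<\kappa\|u-z\|$.* Separation requires $|g\cdot(z-u)\pm\xi|\le|g\cdot(u^+-u)|$. By Markov's inequality, the right side exceeds $\sqrt\kappa\|u-z\|$ with probability at most $\sqrt\kappa$. By the bound on the Gaussian density, the left side is at most $\sqrt\kappa\|u-z\|$ with probability at most $\sqrt\kappa$.

Each cut thus separates the pair with probability at most $3\sqrt\kappa=3\epsilon^2$. Some cut does so with probability at most $12\epsilon$.

**Step 2 (distant independent points are separated).** By (F2), some $g\cdot z_k$ lies between $g\cdot u$ and $g\cdot u^-$ except with probability at most $2\epsilon$. If $\|u-u^-\|>\Lambda_1$, this interval is longer than $2\Lambda/\kappa$ except with probability at most $\epsilon$. When both hold, one of the cuts $g\cdot z_k\pm\xi$ almost surely lies strictly inside the interval.

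We can therefore fix the cuts so that
$$\Pr[u,u^+\text{ in different slabs}]+\Pr[u,u^-\text{ in one slab and }\|u-u^-\|>\Lambda_1]\le15\epsilon.\tag{6}$$

**Step 3 (choosing centers).** Write $p=u^+$ and $v=u^-$. These are independent draws from $\mu$. Use (6) for $(u,u^+)$, $(u,v)$ and $(p,v)$, together with Markov's inequality. Except with probability at most $31\epsilon$, whenever $p$ and $v$ share a slab we have
$$\|v-p\|\le\Lambda_1,\qquad\|u-v\|\le\Lambda_1,\qquad u\cdot(v-p)\le1/\epsilon .$$
Then $\|u-p\|\le2\Lambda_1$, so $p\cdot(v-p)\le1/\epsilon+2\Lambda_1^2\le3\Lambda_1^2$.

By the symmetry between $p$ and $v$, we also have $v\cdot(p-v)\le3\Lambda_1^2$, outside a further event of probability at most $31\epsilon$. Since $p\cdot(v-p)=-\|v-p\|^2-v\cdot(p-v)$, it follows that
$$\Pr\big[p,v\text{ in one slab and }\|\beta_p(v)\|_\infty>B_0\big]\le62\epsilon .$$
Averaging over $p$ within each slab gives centers $p_C$ with
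$$\sum_C\mu(C)\,\mu(C\setminus\mathrm{Box}_C)\le62\epsilon .$$
Each point of the triple is independent of at least one other. So the probability that all three share a slab while one lies outside its box is at most $3\cdot62\epsilon$. Adding the $15\epsilon$ from (6) gives $201\epsilon$. ∎

### A.3 The Point Set for Theorem 5.1

Fix $k>4$ and let $\kappa\to0$. Draw $N=\lfloor\kappa^{4/k-1}\rfloor$ independent uniform points on the unit sphere in $\mathbb R^3$. For any unit vector $a$, the projection $a\cdot y$ is uniform on $[-1,1]$.

Take $\kappa$-nets for $a$ and for $t$. Every slab of half-width $\kappa$ that meets the sphere is then contained, on the sphere, in one of $O(\kappa^{-3})$ fixed slabs of half-width $3\kappa$. Each of these has measure at most $3\kappa$. The probability that one of them contains $k$ points is at most $O(\kappa^{-3})(3\kappa N)^k=O(3^k\kappa)$, which tends to $0$.

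Two points satisfy $\|y-y'\|^2<2\kappa$ with probability $\kappa/2$. The expected number of such pairs is at most $N^2\kappa=o(N)$. For small $\kappa$, some outcome therefore has no slab with $k$ points and at most $N/2$ close pairs. Deleting one point from each close pair leaves the required set, with at least $N/2$ points. ∎
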